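\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Fi}{\mathcal{I}}

\begin{document}

\begin{frontmatter}

\title{A One-Inequality Proof of the Oracle Property for Shrinkage in Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dustin, Clarke and Clarke (2022) state that penalized likelihood estimators in linear models have the oracle property for a broad class of adaptive, coordinate-specific penalties. As printed, their theorem is false. It requires the penalty to have derivative zero at the origin, and under that requirement the probability of recovering the zero coefficients tends to zero. We prove the theorem with this requirement replaced by a corner at the origin, and we show that the corner is necessary. The corrected theorem therefore covers every model and penalty in their setting for which the conclusion is true.

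The proof consists of one elementary inequality, used twice. The first use gives consistency and asymptotic normality together, and the second gives exact zeros. It needs no separate rate lemma, stationarity equation or argmin theorem, and the penalty need not be convex or differentiable. Penalized empirical risks and location shifted penalties are covered by the same argument.
\end{abstract}

\begin{keyword}
shrinkage \sep oracle property \sep penalized likelihood \sep variable selection
\end{keyword}

\end{frontmatter}

\section{Shrinkage and the Oracle Property}
\label{intro}

In a sparse linear model, a shrinkage method has the oracle property (OP) if it estimates the zero coefficients by exact zeros, with probability tending to one, and estimates the others as efficiently as if the zeros were known. Fan and Li \cite{FanLi} proved this for the SCAD penalty. Zou \cite{Zou} and Wang, Li and Jiang \cite{WLJ} obtained it for the $L^1$ penalty by giving each coefficient its own decay parameter. Dustin, Clarke and Clarke \cite{DCC} went further and gave each coefficient its own penalty function $f_j$. Their main theorem, \cite[Theorem 2.1]{DCC}, asserts the OP under mild regularity conditions.

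The proof in \cite{DCC} follows \cite{FanLi} and has three stages. One finds a $\sqrt n$-consistent local minimizer, shows that it is sparse, and expands its stationarity equation. The same stages appear in the short recent proof for least squares with a logarithmic penalty in \cite[Theorem 5.1]{GGG}. For general penalties, Kinoshita and Yoshida \cite{KY} replace the last stage by weak convergence of the objective function. For convex objectives, Zou \cite{Zou} needs only two stages, but the first rests on an epi-convergence theorem and the second on the Karush--Kuhn--Tucker conditions. Another route is to analyze the problem restricted to the true support and then check that its solution solves the full problem; see \cite{GN}.

Our first contribution is a simpler proof. Let $A$ and $Z$ index the nonzero and zero coefficients, and let $\hat\beta$ minimize the penalized objective over a fixed small ball about the true value. For any $\sqrt n$-consistent $v$ with $v_Z=0$, comparing the objective at $\hat\beta$ and at $v$ gives
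\begin{equation}
\label{idea}
c\,\|\hat\beta-v\|^2\le \delta(v)\,\|\hat\beta_A-v_A\| ,
\end{equation}
where $\delta(v)$ is the size of the active part of the score at $v$, plus a negligible term. If $v$ is the linearized oracle estimator, then $\delta(v)=o_p(n^{-1/2})$, so $\hat\beta$ has the oracle's limit law. If $v=(\hat\beta_A,0)$, the right side vanishes, so $\hat\beta_Z=0$.

Our second contribution is to correct the statement. No proof of \cite[Theorem 2.1]{DCC} as printed is possible, because Condition 5 of that paper requires $f_j'(0)=0$, and this rules out sparsity. We replace it by a condition that is necessary as well as sufficient. That sparsity calls for a singular penalty is a known principle; see \cite{Nikolova,AF,FanLi}. Here it takes the form of an exact characterization of the penalties for which the theorem holds.

Sec.~\ref{theory} states the theorems and gives a counterexample to the printed version. Sec.~\ref{extend} draws further consequences from \eqref{idea}, and Sec.~\ref{discussion} comments on their scope. The proofs of the theorems are in the Supplement, Sec.~\ref{supp}.

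\section{Theoretical Results}
\label{theory}

The ingredients of our proof have precedents. Comparing objective values is the ``basic inequality'' method of the LASSO literature \cite{BvdG}. Comparing with the minimizer of a quadratic approximation is the device of Hjort and Pollard \cite{HP}. Comparing with $(\hat\beta_A,0)$ goes back to \cite[Lemma 1]{FanLi} and is done without derivatives in \cite[Theorem 2]{KY}. Closest to \eqref{idea} is the convexity bound around the oracle estimator in Fan, Xue and Zou \cite[Theorem 1]{FXZ}, where the active coefficients carry no penalty; see also \cite{Yuzbasi} for a comparison with the least squares oracle. What we add is that the bound survives a Lipschitz penalty on the active coefficients and holds at every nearby sparse point. This lets it do the work of all three stages.

\subsection{General Penalized Log Likelihood}
\label{loglike}

Consider
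$$
Y_i=x_i'\beta^0+\epsilon_i,\qquad i=1,\ldots,n,
$$
with deterministic $x_i\in\mathbb R^p$, fixed $p$, and IID errors with density $\rho=e^{-d}$. The true value $\beta^0$ is interior to the parameter space. Put $A=\{j:\beta^0_j\neq0\}$ and $Z=\{j:\beta^0_j=0\}$. These sets, used as subscripts, denote blocks of vectors and matrices, and terms indexed by an empty set are omitted. Norms are Euclidean or operator norms. The objective function is
\begin{equation}
\label{objective}
Q(\beta)=R(\beta)+\sum_{j=1}^p\lambda_jf_j(\beta_j),\qquad
R(\beta)=\frac1n\sum_{i=1}^nd(Y_i-x_i'\beta).
\end{equation}
This is the objective of \cite{DCC} divided by $n$. Since it is minimized, we take the log-likelihood with a minus sign. The $f_j$ are fixed real-valued functions, while $\lambda_j\in[0,\infty)$ may depend on $n$ and the data. With $a_n=\max_{j\in A}\lambda_j$ and $b_n=\min_{j\in Z}\lambda_j$, we assume
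\begin{equation}
\label{rates}
\sqrt n\,a_n\to0\quad\text{and}\quad\sqrt n\,b_n\to\infty\quad\text{in probability}.
\end{equation}
The further assumption $b_n\to0$ in \cite{DCC} is not needed. We use four conditions.

\begin{description}
\item[Condition C1] The function $d$ is twice continuously differentiable, and for some $\eta>0$,
$$E\sup_{|t|\le\eta}|d''(\epsilon_1+t)|<\infty .$$

\item[Condition C2] The information matrices $E[d''(\epsilon_1)]\,x_ix_i'$ are bounded in $i$, and their average converges to a positive definite matrix $\Fi$.

\item[Condition C3] For $j\in A$, $f_j$ is Lipschitz near $\beta_j^0$. For $j\in Z$, $f_j$ is lower semicontinuous near $0$.

\item[Condition C4] For $j\in Z$, $f_j$ has a corner at the origin, in the sense that
$$\liminf_{t\to0}\frac{f_j(t)-f_j(0)}{|t|}>0 .$$
\end{description}

Condition C1 is our reading of Condition 2 of \cite{DCC}, and C2 is our reading of its Conditions 1 and 3. (Condition 1 also asks each single information matrix to be positive definite. These matrices have rank one, so for $p\ge2$ this can only be asked of their average.) Condition C3 is weaker than the bounded derivative required by Condition 4. We drop Condition 6, and C4 takes the place of Condition 5.

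As in \cite{DCC}, the estimator is a local minimizer of $Q$. We take all estimators to be measurable, and write ``w.h.p.'' for ``with probability tending to one''.

\begin{thm}[Oracle Property]
\label{OPlik}
Assume C1--C3 and \eqref{rates}.
\begin{enumerate}
\item[(a)] Suppose C4 holds. For every sufficiently small fixed $r>0$, $Q$ has a minimizer over $K=\{\beta:\|\beta-\beta^0\|\le r\}$. Any such minimizer $\hat\beta$ is w.h.p.\ interior to $K$, hence a local minimizer of $Q$, and satisfies
$$
P(\hat\beta_Z=0)\to1\quad\text{and}\quad
\sqrt n\,\Fi_{AA}(\hat\beta_A-\beta^0_A)\overset{D}{\longrightarrow}\mathcal N(0,\Fi_{AA}).
$$
\item[(b)] Suppose C4 fails. Then every $\sqrt n$-consistent $\hat\beta$ that is w.h.p.\ a local minimizer of $Q$ has $\limsup_n P(\hat\beta_Z=0)\le1/2$. If $f_j'(0)=0$ for some $j\in Z$, then $P(\hat\beta_Z=0)\to0$.
\end{enumerate}
\end{thm}

The proof is in Secs.~\ref{proofa}--\ref{prooflemma}.

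Since the OP implies $\sqrt n$-consistency, some local minimizer has the OP if and only if C4 holds. By Slutsky's theorem, the factor $\Fi_{AA}$ on the left in (a) may be replaced by a consistent estimate, as it is in \cite{DCC}. A consistent global minimizer lies in $K$ w.h.p., so (a) applies to it too.

\subsection{Penalized Empirical Risk}
\label{risk}

The proof uses only two properties of $R$. So we now let $R$ be any random loss function, write $G=\nabla R$, and assume the following in place of C1 and C2.

\begin{description}
\item[Condition C5] $\sqrt n\,G(\beta^0)\overset{D}{\longrightarrow}\mathcal N(0,V)$ with $V$ positive definite.

\item[Condition C6] $R$ is twice continuously differentiable on a fixed neighborhood of $\beta^0$. There is a positive definite $H$ such that for each $\varepsilon>0$ there is an $r>0$ for which, w.h.p.,
$$\sup_{\|\beta-\beta^0\|\le r}\|\nabla^2R(\beta)-H\|\le\varepsilon .$$
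\end{description}

The next lemma checks these conditions in the regression model.

\begin{lemma}
\label{verify}
Let $R$ be as in \eqref{objective}, where $d$ satisfies C1 but need not equal $-\log\rho$. Suppose $\|x_i\|\le B$ for all $i$ and $n^{-1}\sum_ix_ix_i'\to\Sigma$, positive definite. Suppose $Ed'(\epsilon_1)=0$, and that $\tau=Ed'(\epsilon_1)^2$ and $\iota=Ed''(\epsilon_1)$ are finite and positive. Then C5 and C6 hold with $V=\tau\Sigma$ and $H=\iota\Sigma$. When $d=-\log\rho$, all these hypotheses follow from C1 and C2, and $V=H=\Fi$.
\end{lemma}

\begin{thm}[Oracle Property]
\label{OPrisk}
Assume C3, C5, C6 and \eqref{rates}. Then parts (a) and (b) of Theorem \ref{OPlik} hold, with the limit in (a) replaced by
$$
\sqrt n\,H_{AA}(\hat\beta_A-\beta^0_A)\overset{D}{\longrightarrow}\mathcal N(0,V_{AA}).
$$
\end{thm}

The proof is in Secs.~\ref{proofa} and \ref{proofb}.

Theorem \ref{OPlik} follows from Theorem \ref{OPrisk} and Lemma \ref{verify}. Theorem \ref{OPrisk} is also the corrected form of \cite[Theorem 2.2]{DCC}. Besides the corner, it needs the risk scaled as in \eqref{objective}, and the limiting covariance is that of the score. The lemma's hypothesis $Ed'(\epsilon_1)=0$ holds in the case treated there, where $d$ is even and the errors are symmetric.

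\subsection{A Counterexample to the Printed Statement}
\label{counter}

Take $p=2$, $\beta^0=(1,0)'$, standard normal errors and even $n$, and let $x_i$ alternate between $(1,0)'$ and $(1,1)'$. Then
$$
\Fi=\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix},\qquad
\Fi^{-1}=\begin{pmatrix}2&-2\\-2&4\end{pmatrix}.
$$
Let $f_1(t)=f_2(t)=t^2/2$ and $\Lambda=\mathrm{diag}(\lambda_1,\lambda_2)=\mathrm{diag}(n^{-1},n^{-1/4})$. These choices meet the penalty and rate conditions of \cite{DCC}. The only local minimizer of $Q$ is given by
$$
\sqrt n(\hat\beta-\beta^0)=(\Fi+\Lambda)^{-1}(U-\sqrt n\,\Lambda\beta^0),\qquad
U=n^{-1/2}\sum_{i=1}^nx_i\epsilon_i\sim\mathcal N(0,\Fi).
$$
This vector is nondegenerate normal, so $P(\hat\beta_2=0)=0$ for every $n$. Its limit is $\mathcal N(0,\Fi^{-1})$, so $\sqrt n(\hat\beta_1-\beta_1^0)$ has limiting variance $2$, while the oracle variance is $1$. Both conclusions of the printed theorem fail.

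The failure does not depend on how we read the conditions. If each consecutive pair is counted as one observation, every individual information matrix is positive definite. Also, $f_j\equiv0$ meets any reading of Conditions 4--6 and gives the same two failures.

The gap in \cite{DCC} is in its Lemma 2, where the sign of $O_p(1)+\sqrt n\lambda_jf_j'(\beta_j)$ is taken to be the sign of $f_j'(\beta_j)$. This is unjustified when $f_j'(\beta_j)\to0$ as $\beta_j\to0$.

\section{Extending the Theory of Sec.~\ref{theory}}
\label{extend}

In this section we assume C5 and C6, and use the notation of Sec.~\ref{proofa}. Our first corollary shows that, under a slightly stronger form of C4, it does not matter which local minimizer is chosen.

\begin{cor}
\label{alllocal}
Assume C3 and \eqref{rates}. Suppose that for some $\kappa>0$, all $j\in Z$ and all $t$ near $0$,
$$
f_j(t)-f_j((1-s)t)\ge\kappa s|t|,\qquad 0\le s\le1 .
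$$
Then every consistent local minimizer of $Q$ has the OP.
\end{cor}

\begin{proof}
Let $v$ be as in Step 1 of Sec.~\ref{proofa}. W.h.p.\ $\hat\beta$ and $v$ lie in $K$ and $R$ is convex on $K$. Put $w=\hat\beta+s(v-\hat\beta)$. For small $s>0$,
$$
0\ge Q(\hat\beta)-Q(w)\ge s\big\{R(\hat\beta)-R(v)+\kappa b_n\|\hat\beta_Z\|-Ma_n\|\hat\beta_A-v_A\|\big\}.
$$
Dividing by $s$ and applying \eqref{loss} gives \eqref{key}. Step 2 is unchanged.
\end{proof}

By the mean value theorem, the hypothesis holds if $f_j$ is continuous and $\mathrm{sgn}(t)f_j'(t)\ge\kappa$ for small $t\ne0$. This is the type of condition used in \cite{FanLi}.

Next we give the corrected form of \cite[Cors.~5.1 and 5.2]{DCC}, in which the penalty is centered at a pilot estimate. As in the proof given there, the pilot must be sparse.

\begin{cor}
\label{shift}
Let $\beta^*$ be consistent, with $P(\beta^*_Z=0)\to1$. Assume \eqref{rates}, that $f_j$ is Lipschitz near $0$ for $j\in A$, and that C3 and C4 hold for $j\in Z$. Then w.h.p.\ $R(\beta)+\sum_j\lambda_jf_j(\beta_j-\beta_j^*)$ has a minimizer over $K$, and any such minimizer has the OP.
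\end{cor}

\begin{proof}
W.h.p.\ $\beta_Z^*=0$ and $\|\beta-\beta^*\|\le2r$ on $K$. For small $r$, the shifted penalty is then lower semicontinuous on $K$ and satisfies \eqref{pen}. Nothing else about the penalty is used in Sec.~\ref{proofa}.
\end{proof}

Finally, part of the printed theorem can be recovered for penalties with $f_j'(0)=0$. Exact zeros are lost, but a large enough $b_n$ restores the oracle limit law.

\begin{cor}
\label{smooth}
Assume C3 and $\sqrt n\,a_n\to0$ in probability. Suppose $f_j(t)-f_j(0)\ge\kappa|t|^q$ near $0$ for $j\in Z$, where $\kappa>0$ and $q>1$. Then any minimizer $\hat\beta$ of $Q$ over a sufficiently small $K$ is $\sqrt n$-consistent. If $n^{1-q/2}b_n\to\infty$ in probability, then $\sqrt n\,\hat\beta_Z\to0$ in probability and $\hat\beta_A$ has the limit law of Theorem \ref{OPrisk}.
\end{cor}

\begin{proof}
Let $\tilde\beta$ be as in Step 2 of Sec.~\ref{proofa}, and put $e=\|\hat\beta-\tilde\beta\|$. The comparison $Q(\hat\beta)\le Q(\tilde\beta)$ now reads
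$$
ce^2+\kappa b_n\sum_{j\in Z}|\hat\beta_j|^q\le o_p(n^{-1/2})\,e+O_p(n^{-1/2})\,\|\hat\beta_Z\| .
$$
Since $\|\hat\beta_Z\|\le e$, we get $e=O_p(n^{-1/2})$, and the right side is $O_p(n^{-1})$. Under the condition on $b_n$, it follows that $|\sqrt n\,\hat\beta_j|^q=O_p(n^{q/2-1}/b_n)=o_p(1)$ for $j\in Z$. The right side is then $o_p(n^{-1})$, so $e=o_p(n^{-1/2})$.
\end{proof}

\section{Discussion}
\label{discussion}

The message of \cite{DCC}, that the OP is common, survives the correction. Under \eqref{rates}, any penalty with a corner at zero that is Lipschitz near the nonzero coefficients will do. Examples are $|t|^q$ for $0<q\le1$ and $|t|+t^2$. The penalties $\sum_{k\ge1}\alpha_k|t|^k$ searched over in \cite[Sec.~5.2]{DCC} qualify exactly when $\alpha_1>0$. Part (b) of Theorem \ref{OPlik} is an asymptotic form of the converse conjectured at the end of \cite{DCC}, namely that variable selection requires a corner.

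The proof is short because the last term in \eqref{basic} absorbs the score in the inactive directions, whatever the size of $\hat\beta_Z$ within $K$. We can therefore identify the limit law before knowing that $\hat\beta$ is sparse or even consistent. Once the limit law is known, sparsity takes one substitution.

Our scope is that of \cite{DCC}. The loss is twice differentiable, and the limits are taken at a fixed $\beta^0$. They cannot be made uniform in $\beta^0$; see \cite{LP}.

\section{Supplement: Proofs from Sec.~\ref{theory}}
\label{supp}

\subsection{Sufficiency, Theorem \ref{OPrisk}(a)}
\label{proofa}

We first restate the conditions as three estimates. Let $4c$ be the smallest eigenvalue of $H$, and take $r$ small. By C6, w.h.p.\ all eigenvalues of $\nabla^2R$ on $K$ are at least $2c$. Taylor's theorem then gives
\begin{equation}
\label{loss}
R(\beta)-R(v)\ge G(v)'(\beta-v)+c\,\|\beta-v\|^2,\qquad \beta,v\in K .
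\end{equation}
By C3 and C4, there are constants $M,\kappa>0$ such that, for $\beta,v\in K$ with $v_Z=0$,
\begin{equation}
\label{pen}
\sum_{j=1}^p\lambda_j\{f_j(\beta_j)-f_j(v_j)\}\ge\kappa b_n\|\beta_Z\|-Ma_n\|\beta_A-v_A\| .
\end{equation}
Lastly, let $v=\beta^0+O_p(n^{-1/2})$ be random. Integrating $\nabla^2R$ from $\beta^0$ to $v$ and using C6 and C5 gives
\begin{equation}
\label{score}
G(v)=G(\beta^0)+H(v-\beta^0)+o_p(n^{-1/2})=O_p(n^{-1/2}).
\end{equation}

\begin{proof}
Since $Q$ is lower semicontinuous on the compact set $K$, it has a minimizer $\hat\beta$ there.

\textbf{Step 1.} Let $v=\beta^0+O_p(n^{-1/2})$ with $v_Z=0$. W.h.p.\ $v\in K$, so $Q(\hat\beta)\le Q(v)$. Adding \eqref{loss} and \eqref{pen} and using the Cauchy--Schwarz inequality,
\begin{equation}
\label{basic}
0\ge c\,\|\hat\beta-v\|^2-\big(\|G_A(v)\|+Ma_n\big)\|\hat\beta_A-v_A\|+\big(\kappa b_n-\|G_Z(v)\|\big)\|\hat\beta_Z\| .
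\end{equation}
By \eqref{score} and $\sqrt n\,b_n\to\infty$, the last term is nonnegative w.h.p. Hence, w.h.p.,
\begin{equation}
\label{key}
c\,\|\hat\beta-v\|^2\le\big(\|G_A(v)\|+Ma_n\big)\|\hat\beta_A-v_A\| .
\end{equation}

\textbf{Step 2.} First take $v=\tilde\beta$, where
$$
\tilde\beta_A=\beta_A^0-H_{AA}^{-1}G_A(\beta^0),\qquad\tilde\beta_Z=0 .
$$
By C5, $\tilde\beta=\beta^0+O_p(n^{-1/2})$, and by \eqref{score}, $G_A(\tilde\beta)=o_p(n^{-1/2})$. Since $a_n=o_p(n^{-1/2})$, inequality \eqref{key} gives $\hat\beta=\tilde\beta+o_p(n^{-1/2})$. So $\hat\beta$ is interior to $K$ w.h.p., and
$$
\sqrt n\,H_{AA}(\hat\beta_A-\beta_A^0)=-\sqrt n\,G_A(\beta^0)+o_p(1)\overset{D}{\longrightarrow}\mathcal N(0,V_{AA}).
$$
Now take $v=(\hat\beta_A,0)$, which we have just shown to be $\beta^0+O_p(n^{-1/2})$. The right side of \eqref{key} is zero. Thus $\hat\beta=v$, that is, $\hat\beta_Z=0$, w.h.p.
\end{proof}

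\begin{remark}
The radius may shrink with $n$, provided $\sqrt n\,r\to\infty$. This covers SCAD with a deterministic parameter $\lambda\to0$ such that $\sqrt n\,\lambda\to\infty$. With $r=\lambda$ and $n$ large, that penalty is $\lambda|\beta_j|$ on $K$ for $j\in Z$ and constant on $K$ for $j\in A$. So \eqref{pen} holds with $\lambda$ in place of $\kappa b_n$ and $0$ in place of $Ma_n$.

The passage from \eqref{loss} and \eqref{pen} to \eqref{key} is deterministic and does not involve the dimension. So $p$ may also grow with $n$, provided that w.h.p.\ these two bounds hold with $c$ fixed and both points $v$ of Step 2 lie in $K$ with $\|G_Z(v)\|\le\kappa b_n$. If also $\|G_A(\tilde\beta)\|+Ma_n=o_p(n^{-1/2})$, then $\|\hat\beta-\tilde\beta\|=o_p(n^{-1/2})$ and w.h.p.\ $\hat\beta_Z=0$.
\end{remark}

\subsection{Necessity, Theorem \ref{OPrisk}(b)}
\label{proofb}

This is the score argument familiar from the LASSO; compare \cite{Zou} and \cite[Cor.~4.3]{GGG}.

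\begin{proof}
Let C4 fail at $j\in Z$, and let $F$ be the event that $\hat\beta$ is a local minimizer with $\hat\beta_Z=0$. For $k\in A$, moving $\hat\beta_k$ slightly in either direction shows that w.h.p.\ $|G_k(\hat\beta)|$ is at most $a_n$ times the Lipschitz constant of $f_k$. So $G_A(\hat\beta)=o_p(n^{-1/2})$. Apply \eqref{score} with $v=\hat\beta$, and use its $A$ block to eliminate $\hat\beta_A-\beta_A^0$. On $F$ this gives
$$
\sqrt n\,G_j(\hat\beta)=W_n+o_p(1),\qquad
W_n=\sqrt n\,\big\{G_j(\beta^0)-H_{jA}H_{AA}^{-1}G_A(\beta^0)\big\}.
$$
By C5, $W_n$ converges in law to a centered normal variable, whose variance is positive because $V$ is positive definite.

Since C4 fails, there are $t_m\to0$, all of one sign $\sigma\in\{-1,1\}$, with $\limsup_m\{f_j(t_m)-f_j(0)\}/|t_m|\le0$. Let $e_j$ be the $j$-th coordinate vector. On $F$,
$$
0\le\limsup_m\frac{Q(\hat\beta+t_me_j)-Q(\hat\beta)}{|t_m|}\le\sigma G_j(\hat\beta).
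$$
Hence $P(F)\le P(\sigma W_n+o_p(1)\ge0)\to1/2$. If $f_j'(0)=0$, both signs are available, so $G_j(\hat\beta)=0$ on $F$. Then $P(F)\le P(W_n+o_p(1)=0)\to0$. In either case $P(\hat\beta_Z=0)=P(F)+o(1)$.
\end{proof}

\subsection{The Regression Model, Lemma \ref{verify}}
\label{prooflemma}

\begin{proof}
We have $\sqrt n\,G(\beta^0)=-n^{-1/2}\sum_id'(\epsilon_i)x_i$. The $d'(\epsilon_i)$ are IID, centered and square integrable, and the $x_i$ are bounded. So Lindeberg's condition holds, and C5 follows with $V=\tau\Sigma$.

For $\|\beta-\beta^0\|\le r\le\eta/B$,
$$
\|\nabla^2R(\beta)-\iota\Sigma\|\le\frac{B^2}{n}\sum_{i=1}^n\sup_{|t|\le Br}|d''(\epsilon_i+t)-d''(\epsilon_i)|
+\Big\|\frac1n\sum_{i=1}^nd''(\epsilon_i)x_ix_i'-\iota\Sigma\Big\| .
$$
The second term tends to zero in probability by the weak law with bounded weights (truncate $d''(\epsilon_i)$ and apply Chebyshev's inequality). The first converges to its mean, which tends to zero with $r$ by dominated convergence. This proves C6.

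Now let $d=-\log\rho$. Condition C2 gives $\iota>0$, the two design conditions, and $\iota\Sigma=\Fi$. It remains to check the information identities. Since $\rho'=-d'\rho$ and $\rho''=\{(d')^2-d''\}\rho$,
$$
\int_a^b(d')^2\rho=\int_a^bd''\rho+\rho'(b)-\rho'(a).
$$
As $\rho$ is positive and integrable, we can send $a\to-\infty$ and $b\to\infty$ along points where $\rho'(a)\ge0\ge\rho'(b)$. Thus $\tau\le E|d''(\epsilon_1)|<\infty$, so $\rho'$ and $\rho''$ are integrable. An integrable function with an integrable derivative vanishes at $\pm\infty$. Therefore $Ed'(\epsilon_1)=-\int\rho'=0$ and $\tau-\iota=\int\rho''=0$.
\end{proof}

\end{document}
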